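# Finite-sample calibration and minimax limits of likelihood-based regression with imprecise data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Likelihood-based Imprecise Regression fits a thinnest band to set-valued, possibly incorrect observations, without a model for the coarsening. We study how the nonparametric likelihood must be calibrated to give a confidence region for this band. Suppose that the data are i.i.d. and that the bands cut $O(m^d)$ subsets from any $m$ points, as in linear regression with $d$ coefficients. Let the cutoff be $e^{-b}$, and let the admitted probability of an incorrect observation be raised by $\delta$. We prove finite-sample validity, for all distributions and all measurable types of imprecise data, whenever
$$\delta+b/n\ \ge\ C\,n^{-1/2}\,b^{-1/(2d)}\log n .$$
Incompatible bands are excluded with an exponential bound that does not involve the complexity of the observed sets.

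Up to logarithmic factors, no method can improve on this boundary in the worst case. We prove this for linear regression based on the lower quartile of the absolute residuals, and for a $d$-parameter class of affine functions with the median. In these cases, when $\delta=0$, the constant $b$ of Wilks' calibration must be replaced by $n^{d/(2d+1)}$, up to logarithmic factors.

*Keywords:* Imprecise data; Nonparametric likelihood; Partial identification; Robust regression; Minimax testing

## 1. Introduction

When the variables in a regression problem are only known to lie in certain sets, even an infinite sample leaves several regression functions possible. Cattaneo and Wiencierz [6] proposed to treat this indetermination together with sampling error by means of the nonparametric likelihood. Their Likelihood-based Imprecise Regression (LIR) admits observed sets of any shape, informative coarsening, and a probability $\varepsilon$ that an observed set misses the true value. Functions are compared through a quantile of their absolute residuals, as in least quantile of squares regression [22]. The method is developed further in [7,25].

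The result of LIR is meant to be a confidence region that expresses both kinds of uncertainty. Two questions remain open in [6]. First, the likelihood cutoff is calibrated for the residual quantile of one fixed function, and it is not known which cutoff gives a confidence region for the best function. Second, the reported set is based on interval dominance, which can retain functions that the distribution of the observations rules out. One would like to know whether the likelihood can remove them, how quickly, and whether another method could do better.

Earlier work addresses parts of these questions. Sharp identification regions are described in [19,2,23]. Uniformly valid asymptotic inference for them is developed in [1], and recently in [9] for regressions with interval-valued variables on compact domains. These results rest on uniform convergence of the observable moment inequalities, which fails for general sets (Example 1). Finite-sample validity is available for parametric incomplete models [17], and sample splitting gives honest regions for minimizers with precise data [24]. Optimality of likelihood methods is known in the large-deviation sense, for finitely many cells or moment inequalities [11,4]. To our knowledge, neither the required cutoff nor the best attainable accuracy is known for the model of [6].

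We consider the likelihood-based confidence region for the *thinnest band*, that is, for the best function together with its residual quantile. The region has two tuning parameters: the cutoff $e^{-b}$ and an increase $\delta$ of the admitted error probability. For classes whose bands cut $O(m^d)$ subsets from $m$ points, the relevant boundary is
$$\delta+\frac bn=\frac1{\sqrt n\;b^{1/(2d)}}. \tag{1}$$
A logarithmic factor above it, the region is valid for all distributions and all types of imprecise data (Theorem 1). It also excludes each band whose model, with error probability $\varepsilon+\delta$, is at squared Hellinger distance of order $b/n$ or more from the distribution of the observations (Theorem 2).

A polylogarithmic factor below the boundary, no method has both properties in the worst case (Theorem 3). We prove this with $\varepsilon=0$ for linear regression with $d\ge2$ coefficients and the lower quartile. For the median, we prove it for a $d$-parameter class of affine functions, and for linear regression with $d$ covariates and a three-valued response. For the median in linear regression with an unrestricted response, our bounds determine $d$ in (1) only to within one.

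The upper bounds rest on a division of the problem. Validity is proved on the unobserved precise data, and exclusion is proved by convexity, so the complexity of the observed sets never enters. A related effect is known in optimal transport [12]. We use an entropy argument of Csiszár [8], the duality behind balancing weights [10], offset symmetrization [18], and a bound for convex hulls from [3]. The exponent $1/(2d)$ is familiar from discrepancy theory [20].

The lower bound combines ridge functions [5] with moment matching [16]. It is closest in spirit to [13,14], where certain tests are shown to be almost as hard as estimation. The additional work here is to realize such a testing problem with regression bands, all of which must be controlled at once.

Section 2 contains two general lemmas on likelihood inference with imprecise data. Section 3 applies them to regression, and Section 4 proves the lower bound.

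## 2. Imprecise data

We use the model of [6], with explicit measurability assumptions. Let $\mathcal V$ be a standard Borel space, and let $\mathcal V^*$ be a family of nonempty subsets whose union is $\mathcal V$. We assume that $\mathcal V^*$ has a standard Borel structure for which the set of incorrect pairs
$$W=\{(v,A):v\notin A\}$$
is Borel. The family of all nonempty closed subsets of a Euclidean space is an example.

Let $\mathcal P_\varepsilon$ be the set of laws $Q$ on $\mathcal V\times\mathcal V^*$ with $Q(W)\le\varepsilon$. Their marginals are denoted by $Q_V$ and $Q^*$. The pairs $(V_i,V_i^*)$, $i\le n$, are i.i.d. with law $P\in\mathcal P_\varepsilon$, and only the sets $V_i^*$ are observed. Throughout, $n\ge2$. We write $\hat P$ for the empirical distribution and $Q\varphi$ for $\int\varphi\,dQ$. The positive constants $c,C$ may change from line to line.

### 2.1. Likelihood and identification

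With $D$ denoting Kullback–Leibler divergence, the normalized likelihood is
$$lik(Q)=\prod_{i=1}^n\frac{Q^*\{V_i^*\}}{\hat P^*\{V_i^*\}}=\exp\{-nD(\hat P^*\|Q^*)\}.$$
Suppose that $Q^*$ is at least the measure obtained by putting mass $w_i/n$ on each $V_i^*$. The inequality of arithmetic and geometric means, applied to groups of equal observations, gives
$$lik(Q)\ge w_1\cdots w_n. \tag{2}$$

A hypothesis $\mathcal H$ is a set of laws on $\mathcal V$. Define
$$\mathcal H^*_\varepsilon=\{Q^*:Q\in\mathcal P_\varepsilon,\ Q_V\in\mathcal H\},\qquad
lik_\varepsilon(\mathcal H)=\sup\{lik(Q):Q\in\mathcal P_\varepsilon,\ Q_V\in\mathcal H\}.$$
We use the Hellinger distance $h^2(P,Q)=1-\int\sqrt{dP\,dQ}$. Distances to sets are infima.

Total variation distance is at most $\sqrt2\,h$. Gluing a law $Q$ to a maximal coupling of $Q^*$ and $P^*$ therefore shows that
$$h(P^*,\mathcal H^*_\varepsilon)<x\quad\Longrightarrow\quad P^*\in\mathcal H^*_{\varepsilon+\sqrt2x}. \tag{3}$$
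This distance also limits every method of inference. Suppose that a test with $m$ observations distinguishes $P^*$ from $\mathcal H^*_\varepsilon$ with both error probabilities at most $\alpha<1/2$. Since $h^2$ is subadditive over products,
$$h^2(P^*,\mathcal H^*_\varepsilon)\ge\frac{(1-2\alpha)^2}{2m}. \tag{4}$$

### 2.2. Exclusion of incompatible hypotheses

The empirical frequencies of events concerning the observed sets need not converge uniformly.

**Example 1.** Take the points $(j/M,(j/M)^2)$, $j=1,\dots,M$, and retain each independently with probability $1/2$. Let $V_i^*$ be the convex hull of the retained points and $(1/2,2)$. For each $j$, there is a band around a straight line that meets $V_i^*$ exactly when point $j$ is retained. If $M$ is much larger than $2^n$, then with high probability one of these bands meets none of the $n$ observations, although its hitting probability is $1/2$.

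The likelihood can nevertheless exclude convex hypotheses.

**Lemma 1.** *Let $\mathcal H$ be Borel and closed under mixtures. For every law $P$, every $\varepsilon'\ge0$ and every $b>0$,*
$$\Pr\{lik_{\varepsilon'}(\mathcal H)>e^{-b}\}\le\exp\{b-2n\,h^2(P^*,\mathcal H^*_{\varepsilon'})\}.$$

**Proof.** Call the event $E$, and assume that it has positive probability. It is the projection of a Borel set of pairs consisting of a sample and a law. By the Jankov–von Neumann theorem [15], such a set has a universally measurable selection. We can thus choose on $E$ a sample-dependent $Q\in\mathcal P_{\varepsilon'}$ with $Q_V\in\mathcal H$ and $D(\hat P^*\|Q^*)<b/n$.

Put $\bar P=\mathrm E[\hat P^*\mid E]$ and $\bar Q=\mathrm E[Q^*\mid E]$. Closure under mixtures gives $\bar Q\in\mathcal H^*_{\varepsilon'}$, and joint convexity of $D$ gives $D(\bar P\|\bar Q)\le b/n$.

We now argue as in [8]. The conditional law of the sample given $E$ has divergence $-\log\Pr(E)$ from $(P^*)^n$. This is at least the sum of the divergences of its marginals from $P^*$, and hence at least $nD(\bar P\|P^*)$. Finally, Jensen's inequality yields
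$$D(\bar P\|P^*)+D(\bar P\|\bar Q)\ge-2\log\int\sqrt{dP^*\,d\bar Q}\ge2h^2(P^*,\bar Q).$$
Therefore $-\log\Pr(E)\ge2nh^2(P^*,\bar Q)-b$. □

### 2.3. Reweighting the unobserved data

To show that a true hypothesis has large likelihood, we will reweight the complete sample. The next lemma bounds the discrepancy that remains after a small reweighting. A *trace* of a class of sets on a finite set is the intersection of that set with a member of the class.

**Lemma 2.** *Let $Z_1,\dots,Z_n$ be i.i.d. with law $P$. Let $\mathcal D$ be a countable class of measurable sets with at most $c_0m^d$ traces on any $m$ points. For $a\in[-\frac12,\frac12]^n$, put*
$$\Delta(a)=\sup_{B\in\mathcal D}\Big|\frac1n\sum_i(1+a_i)1_B(Z_i)-P(B)\Big|.$$
*There is $C=C(c_0,d)$ such that, for all $N>0$ and $\lambda\in(0,1]$,*
$$\mathrm E\min_a\Big\{\Delta(a)+\frac{|a|^2}{\lambda n}\Big\}\le C\Big(\frac N{\lambda n}+\frac{\log n}{\sqrt n\,N^{1/(2d)}}\Big).$$

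**Proof.** Let $\Phi$ be the convex hull of the functions $\pm1_B$, $B\in\mathcal D$. Then $\Delta(a)$ is a supremum over $\Phi$ of an expression affine in each of $a$ and $\varphi$. By the minimax theorem, we may exchange this supremum with the minimum over the compact cube. For fixed $\varphi$, the minimum is attained at $a_i=-\lambda\varphi(Z_i)/2$. The quantity to be bounded is therefore
$$S=\mathrm E\sup_{\varphi\in\Phi}\{(\hat P-P)\varphi-\tfrac\lambda4\hat P\varphi^2\}.$$

Let $\sigma_i$ be independent random signs, and define
$$R_n\varphi=\frac1n\sum_i\sigma_i\varphi(Z_i),\qquad \Omega(t)=\mathrm E\sup_{\varphi\in\Phi}\{R_n\varphi-t\hat P\varphi^2\}.$$
The function $\Omega$ is nonnegative and decreasing. For any $\Lambda$-Lipschitz function $\chi$ on $[-1,1]$,
$$\mathrm E\sup_\varphi\{(\hat P-P)\chi(\varphi)-t(\hat P+P)\varphi^2\}
\le2\,\mathrm E\sup_\varphi\{R_n\chi(\varphi)-t\hat P\varphi^2\}\le2\Lambda\,\Omega(t/\Lambda). \tag{5}$$
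The first inequality is symmetrization with an independent copy of the sample. The second is the contraction principle: replacing $\chi(\varphi)$ by $\Lambda\varphi$ cannot decrease the expected supremum, even in the presence of an additive term that does not depend on the signs [21].

The expression inside $S$ equals
$$\big[(\hat P-P)\varphi-\tfrac\lambda{12}(\hat P+P)\varphi^2\big]+\tfrac\lambda{12}\big[(\hat P-P)(-\tfrac32\varphi^2)-\tfrac12(\hat P+P)\varphi^2\big].$$
Two applications of (5) give $S\le2\Omega(\lambda/12)+\frac\lambda2\Omega(1/6)\le\frac52\Omega(\lambda/12)$.

To bound $\Omega$, fix the sample and regard traces as vectors in $\{0,1\}^n$. For $\eta\le1$, take a maximal family of traces with pairwise Hamming distances greater than $\eta n$. Let its size be $M\le c_0n^d$. With positive probability, $\lceil(2\log M+1)/\eta\rceil$ random coordinates distinguish all its members. The trace bound then gives $M\le(C\log n/\eta)^d$.

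Choose $\eta=CN^{-1/d}\log n$, and let $\Pi$ be the orthogonal projection on the span of this family. If $\eta>1$, take $\Pi=0$. In both cases $\Pi$ has rank at most $N$, and $|(I-\Pi)y|^2\le\eta n$ for every trace $y$. Consequently,
$$\langle\sigma,\varphi\rangle-t|\varphi|^2\le\frac{|\Pi\sigma|^2}{4t}+\max_y|\langle\sigma,(I-\Pi)y\rangle|.$$
By the sub-Gaussian maximal inequality, the right-hand side has expectation at most $N/(4t)+\sqrt{2\eta n\log(2c_0n^d)}$. Dividing by $n$ and taking $t=\lambda/12$ proves the lemma. □

## 3. Regression

Let $\mathcal V=\mathcal X\times\mathbb R$, and let $\mathcal F$ be a class of measurable functions on $\mathcal X$. We assume that every member of $\mathcal F$ is the pointwise limit of a sequence in a fixed countable subclass $\mathcal F_0$. As in [6], the closed and open bands are
$$\overline B_{f,q}=\{(x,y):|y-f(x)|\le q\},\qquad \underline B_{f,q}=\{(x,y):|y-f(x)|<q\}.$$

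We say that $\mathcal F$ has *exponent* $d\ge1$ if there is $c_0$ such that, for each $q$, the bands $\underline B_{g,q}$, $g\in\mathcal F$, have at most $c_0m^d$ traces on any $m$ points. A finite union of $d$-dimensional affine spaces of functions has exponent $d$, because $2m$ hyperplanes divide $\mathbb R^d$ into $O(m^d)$ faces.

### 3.1. Thinnest bands

Fix $p\in(0,1)$. For $f\in\mathcal F$ and $q\ge0$, let $\mathcal H_{f,q}$ be the set of laws $\nu$ on $\mathcal V$ with
$$\nu(\overline B_{f,q})\ge p,\qquad \nu(\underline B_{g,q})\le p\quad\text{for all }g\in\mathcal F. \tag{6}$$
We then call $(f,q)$ a *thinnest band* for $\nu$. Thus $q$ is a $p$-quantile of the absolute residual of $f$, and no function has all its residual $p$-quantiles below $q$. By Fatou's lemma it suffices to check (6) on $\mathcal F_0$. Hence $\mathcal H_{f,q}$ is Borel and closed under mixtures.

The general construction of [6, Section 2.2], applied with cutoff $e^{-b}$ and error probability $\varepsilon+\delta$, gives the region
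$$\mathcal R_{b,\delta}=\{(f,q):lik_{\varepsilon+\delta}(\mathcal H_{f,q})>e^{-b}\}.$$
Its population counterpart is the sharp identification region $\{(f,q):P^*\in(\mathcal H_{f,q})^*_\varepsilon\}$.

Every function occurring in $\mathcal R_{b,\delta}$ is undominated in the sense of [6], for the same cutoff and error probability. The converse fails even when $P^*$ is known.

**Example 2.** Consider constant functions, $p=1/2$ and $\varepsilon=0$. Suppose that the response is observed as $\{0\}$, $\{3\}$ or $[2,\infty)$, with probabilities $0.3$, $0.4$ and $0.3$. The smallest possible median residual of $f=1$ is $1$, while the best guaranteed median residual is $1.5$. Thus $f$ is undominated.

However, $(1,q)$ is never a thinnest band for a compatible law. If $q<2$, the first condition in (6) requires mass at least $0.2$ in $[2,3)$ and $q\ge1$. The open band around $2.5$ then has mass at least $0.6$. If $q\ge2$, the open band around $1.5$ has mass at least $0.7$.

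The following property of quantile loss allows small violations of (6) to be repaired.

**Lemma 3.** *Let $\kappa=p(1-p)/4$. For every $(f,q)$ there is a finitely supported law $\pi$ such that $\pi(\overline B_{f,q})\ge p+\kappa$ and $\pi(\underline B_{g,q})\le p-\kappa$ for every function $g$.*

**Proof.** Fix $x_0\in\mathcal X$. Divide mass $p+\kappa$ equally between the points $(x_0,f(x_0)\pm q)$. Divide the remainder equally among at least $8/p$ points with covariate $x_0$ and mutual distances greater than $2q$. An open band has mass at most $(p+\kappa)/2+p/8\le p-\kappa$. □

Mixing a law in $\mathcal H_{f,q}$ with an arbitrarily small amount of $\pi$ makes all inequalities in (6) strict. The convention for nonunique quantiles therefore does not affect which confidence regions are uniformly valid.

### 3.2. Calibration of the likelihood

**Theorem 1.** *Let $\mathcal F$ have exponent $d$, and let $\alpha\in(0,1)$. There is $C_1=C_1(c_0,d,p,\alpha)$ with the following property. If $0<b\le n$, $0\le\delta\le1$ and*
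$$\delta+\frac bn\ge\frac{C_1\log n}{\sqrt n\;b^{1/(2d)}}, \tag{7}$$
*then, for every $\mathcal V^*$, every $\varepsilon$, every $P\in\mathcal P_\varepsilon$ and every thinnest band $(f,q)$ for $P_V$,*
$$\Pr\{(f,q)\in\mathcal R_{b,\delta}\}\ge1-\alpha.$$

*If $\mathcal F$ consists of the affine functions on $\mathbb R^k$, $k\ge1$, one can take $d=k+1$. If in addition the precise response takes at most $J$ values under $P$, one can take $d=k$, with $C_1$ depending also on $J$.*

**Proof.** Put $t=\delta+b/n\le2$, and let $\gamma>0$ be a small constant. Apply Lemma 2 to $Z_i=(V_i,V_i^*)$, with
$$N=\gamma^2b,\qquad\lambda=\frac b{nt}.$$
Take for $\mathcal D$ the whole space, the set $W$, and the events that $V$ belongs to $\overline B_{f,q}$ or to $\underline B_{g,q}$, $g\in\mathcal F_0$.

The bound in Lemma 2 is at most $C(\gamma^2+\gamma^{-1/d}/C_1)t$. Choosing first $\gamma$ small and then $C_1$ large makes it at most $\alpha\gamma t/2$. By two applications of Markov's inequality, with probability at least $1-\alpha$ there is an $a$ such that
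$$\Delta(a)\le\gamma t,\qquad|a|^2\le\gamma b,\qquad\hat P(W)\le2\varepsilon/\alpha. \tag{8}$$
We show that (8) implies $(f,q)\in\mathcal R_{b,\delta}$ when $\gamma$ is small enough in terms of $p$ and $\alpha$.

Let $\bar a$ be the mean of the $a_i$. Let $Q_1$ put mass $w_i/n$ on $Z_i$, where $w_i=(1+a_i)/(1+\bar a)$. Since $|\bar a|\le\gamma t$, the laws $Q_1$ and $P$ differ by at most $2\gamma t$ on every member of $\mathcal D$. Moreover, $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, so
$$\sum_i\log w_i\ge\sum_i(a_i-a_i^2)-n\bar a\ge-\gamma b. \tag{9}$$

Let $\pi$ and $\kappa$ be as in Lemma 3, and put $u=2\gamma t/\kappa\le1/2$. Then
$$\nu=(1-u)(Q_1)_V+u\pi$$
satisfies (6). It remains to construct $Q\in\mathcal P_{\varepsilon+\delta}$ with $Q_V=\nu$ and $lik(Q)>e^{-b}$.

Suppose first that $\delta\ge b/n$. Take $Q=(1-u)Q_1+u(\pi\otimes Q_1^*)$. Since $t\le2\delta$,
$$Q(W)\le\varepsilon+2\gamma t+u\le\varepsilon+\delta.$$
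Also $Q^*=Q_1^*$, so (2) and (9) give $lik(Q)\ge e^{-\gamma b}>e^{-b}$.

Suppose next that $\delta<b/n$. At each incorrect pair $Z_i$, keep the fraction $\varepsilon/(\varepsilon+2\gamma t)$ of its mass under $Q_1$. Move the rest to a correct pair with the same first component. The resulting law $Q_2$ has $Q_2(W)\le\varepsilon$. If $\varepsilon=0$, there are no incorrect pairs by (8), and $Q_2=Q_1$.

Pair each atom of $\pi$ with a member of $\mathcal V^*$ containing it, and mix this law with $Q_2$, using weights $u$ and $1-u$. The result $Q$ belongs to $\mathcal P_\varepsilon$ and has $Q_V=\nu$. By (2), (8) and (9),
$$-\log lik(Q)\le\gamma b+2nu+\frac{4n\gamma t}\alpha\le\gamma b\Big(1+\frac8\kappa+\frac8\alpha\Big)<b.$$

For the last assertion, let $y_1,\dots,y_J$ be the possible responses. For $q>0$, on the set of points with these responses, the indicator of $\underline B_{g,q}$ is
$$\sum_j1\{y=y_j\}\big(1\{g(x)>y_j-q\}-1\{g(x)\ge y_j+q\}\big).$$
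Halfspaces in $\mathbb R^k$ have $O(m^k)$ traces. Replace the open bands in $\mathcal D$ by the sets appearing in this sum. The discrepancy of each open band is then at most $2J\Delta(a)$, and the proof goes through with different constants. For $q=0$ the open bands are empty. □

### 3.3. Extent of the confidence region

For a simultaneous statement we allow a small tolerance in the width. Let $\mathcal H^\eta_{f,q}$ be defined by (6), with $q+\eta$ in the closed band and $q-\eta$ in the open bands.

**Theorem 2.** *For every $P$ and every band $(f,q)$,*
$$\Pr\{(f,q)\in\mathcal R_{b,\delta}\}\le\exp\big\{b-2n\,h^2\big(P^*,(\mathcal H_{f,q})^*_{\varepsilon+\delta}\big)\big\}. \tag{10}$$
*Suppose further that a set $\mathcal T$ of bands is covered by $M$ balls of radius $\eta$ for the distance $\|f-f'\|_\infty+|q-q'|$. With probability at least $1-\alpha$, all $(f,q)\in\mathcal R_{b,\delta}\cap\mathcal T$ satisfy*
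$$h^2\big(P^*,(\mathcal H^{2\eta}_{f,q})^*_{\varepsilon+\delta}\big)\le\frac{b+\log(M/\alpha)}{2n}.$$

**Proof.** Inequality (10) is Lemma 1. If $(f,q)$ lies in the ball with center $(f_j,q_j)$, then
$$\mathcal H_{f,q}\subseteq\mathcal H^\eta_{f_j,q_j}\subseteq\mathcal H^{2\eta}_{f,q}.$$
Apply Lemma 1 and a union bound to those hypotheses $\mathcal H^\eta_{f_j,q_j}$ whose squared distance exceeds the stated bound. □

The two ends of the boundary give two useful calibrations. At one end the cutoff is fixed, and sampling error is absorbed by a small additional error probability.

**Corollary 1.** *Let $\mathcal F$ consist of the affine functions on a bounded Borel subset of $\mathbb R^k$, and let $\mathcal T$ be a set of bands with bounded coefficients and widths. Fix $b>0$, and put $\delta=C\log n/\sqrt n$ with $C$ sufficiently large. For all large $n$, uniformly in $\mathcal V^*$ and $P\in\mathcal P_\varepsilon$, the region $\mathcal R_{b,\delta}$ covers each thinnest band with probability at least $1-\alpha$. Moreover, with probability at least $1-\alpha$,*
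$$P^*\in(\mathcal H^{1/n}_{f,q})^*_{\varepsilon+2\delta}\qquad\text{for all }(f,q)\in\mathcal R_{b,\delta}\cap\mathcal T.$$

**Proof.** Coverage follows from Theorem 1. For the second assertion, apply Theorem 2 with $\eta=1/(2n)$ and $\log M=O(\log n)$, and then use (3). □

Thus all reported bands in $\mathcal T$ lie in a slightly enlarged sharp identification region, however complicated the observed sets are.

At the other end the error probability is unchanged. The region can then be compared with any test, including one designed for the actual distribution of the data.

**Corollary 2.** *Let $\mathcal F$ have exponent $d$, let $\alpha<1/2$, and put $b=(C_1\sqrt n\log n)^{2d/(2d+1)}$. For $n$ large enough that $b\le n$, the region $\mathcal R_{b,0}$ has coverage at least $1-\alpha$.*

*Suppose that some test with $m$ observations distinguishes $P^*$ from $(\mathcal H_{f,q})^*_\varepsilon$ with both error probabilities at most $\alpha$. Then $\mathcal R_{b,0}$ excludes $(f,q)$ with probability at least $1-\alpha$ whenever*
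$$n\ge C\,m^{2-1/(d+1)}\log^2(m+1),$$
*where $C=C(c_0,d,p,\alpha)$.*

**Proof.** This $b$ satisfies (7) with $\delta=0$. By (4) and (10), exclusion has the required probability once $(1-2\alpha)^2n/m\ge b+\log(1/\alpha)$. The stated bound on $n$ implies this inequality. □

## 4. Optimality

Fix $\alpha<1/2$. We say that a data-dependent set of bands has *resolution* $(\delta,r)$ if, under every $P\in\mathcal P_\varepsilon$:

- it contains each thinnest band for $P_V$ with probability at least $1-\alpha$;
- it contains each band with $h^2(P^*,(\mathcal H_{f,q})^*_{\varepsilon+\delta})\ge r$ with probability at most $\alpha$.

Under the conditions of Theorem 1, and for $b\ge\log(1/\alpha)$, the region $\mathcal R_{b,\delta}$ has resolution $(\delta,b/n)$. The next result gives the converse up to logarithmic factors.

Let $\mathcal F_d$ be the class of affine functions on $\mathbb R^d$ whose coefficient of the last covariate belongs to $\{-1,0,1\}$. It has exponent $d$.

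**Theorem 3.** *Let $\varepsilon=0$, and suppose that $\mathcal V^*$ contains all singletons, with $v\mapsto\{v\}$ measurable. Consider either of the following cases:*

*(i) $p=1/2$, $d\ge1$, and $\mathcal F$ is $\mathcal F_d$ or the class of all affine functions on $\mathbb R^d$;*

*(ii) $p=1/4$, $d\ge2$, and $\mathcal F$ is the class of all affine functions on $\mathbb R^{d-1}$.*

*Let $b=b_n\ge1$ and $\delta=\delta_n\ge0$ satisfy*
$$\delta+\frac bn\le\frac{(\log n)^{-(2d+10)}}{\sqrt n\;b^{1/(2d)}}. \tag{11}$$
*For all large $n$, no region has resolution $(\delta,b/n)$. Furthermore, the worst-case coverage probability of $\mathcal R_{b,\delta}$ tends to zero.*

*Both conclusions hold even if $P$ is restricted to precise observations and, in case (i), to responses in $\{-1,1,4\}$.*

### 4.1. Perturbations that cannot be distinguished

Write points of $\mathbb R^d$ as $(s,z)$, with $s\in\mathbb R^{d-1}$. Let $\mu$ be a law under which $s$ and $z$ are independent, $z$ is uniform on $[-\frac12,\frac12]$, and $s$ has mean zero and a smooth density supported in $\{|s|\le1/100\}$. For $d=1$, omit $s$. Let $\mu_0$ be the law of $(0,z)$.

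For $\theta=(u,t)\in\mathbb R^{d-1}\times\mathbb R$, put $\ell_\theta(s)=\langle u,s\rangle+t$. We call $S_\theta=\{z>\ell_\theta(s)\}$ the upper halfspace with parameter $\theta$, and its complement the lower halfspace. Let $K$ be the smallest even integer not less than $\log n$.

**Lemma 4.** *Fix $\rho_0\in(0,1/10]$, and let $K^4\le L\le n^{1/(2d)}$. For large $n$ there are $\zeta=c/\sqrt{nL}$ and two random functions $\xi^0,\xi^1$, each with finitely many possible realizations, such that the following statements hold.*

*(a) Both functions are bounded by $1/2$ in absolute value and have conditional mean zero given $s$ under $\mu$.*

*(b) For every $\theta\in\mathbb R^d$, we have $|\int_{S_\theta}\xi^0\,d\mu|\le\zeta(1-4K^{-2})$.*

*(c) With probability tending to one, there is a nonempty finite list of halfspaces $D_j$, half upper and half lower, with parameters of norm at most $\rho_0$, such that*
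$$\int_{D_j}\xi^1\,d\mu\ge\zeta(1-K^{-2})\quad\text{for all }j,\qquad
(\mu+\mu_0)\Gamma^2\le\frac{K^{d+2}}{L^{d+1}}.$$
*Here $\Gamma$ is the average of the functions $1_{D_j}-\frac12$.*

*(d) The mixtures $\mathrm E[((1+\xi^0)\mu)^n]$ and $\mathrm E[((1+\xi^1)\mu)^n]$ have total variation distance tending to zero.*

**Proof.** Put $R=d+3$. Choose a smooth, compactly supported $\psi:\mathbb R\to[-1,1]$ with
$$\psi(0)=1,\qquad\psi(1)=-1,\qquad\int x^j\psi(x)\,dx=0\quad(0\le j<R).$$
To obtain it, take sufficiently narrow bumps at $0$ and $1$. Their moments are small and can be cancelled by a small linear combination of fixed smooth functions supported in $[2,3]$.

The function $\Psi(\theta)=\mathrm E\,\psi(\ell_\theta(s))$ satisfies
$$|\Psi(\theta)|\le\min\{1,C|\theta|^{-R}\}. \tag{12}$$
Indeed, for large $|\theta|$ it vanishes unless $|u|\ge|\theta|/3$. In that case $\ell_\theta(s)$ has a density whose $R$th derivative is $O(|u|^{-R-1})$. Subtracting the Taylor polynomial of this density and using the vanishing moments proves (12).

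Let $\Theta$ be the set of points of $(K/L)\mathbb Z^d$ with norm at most $\rho_0/2$. Its size is of order $(L/K)^d$. For $a\in[-1,1]^\Theta$, define on the support of $\mu$
$$\xi_a(s,z)=-\zeta L\sum_{\theta\in\Theta}a_\theta\,\psi'\big(L(z-\ell_\theta(s))\big),\qquad\zeta=(2nL\|\psi'\|_2^2)^{-1/2}.$$
For large $n$, each summand is supported in $|z|<1/2$ and integrates to zero in $z$. At any point, at most $CL^{d-1}$ summands are nonzero. Thus $|\xi_a|\le CL^{d-1/2}/\sqrt n\to0$, which proves (a).

Integration in $z$ gives
$$\int_{S_{\theta'}}\xi_a\,d\mu=\zeta\sum_{\theta\in\Theta}a_\theta\Psi\big(L(\theta'-\theta)\big). \tag{13}$$
By (12), all terms except that of a lattice point nearest to $\theta'$ contribute at most $C\zeta K^{-4}$ in total.

Let $U$ be uniform on $\{0,\dots,K-1\}$. Define $\xi^0$ by taking the $a_\theta$ to be independent copies of $\cos((2U+1)\pi/K)$. Define $\xi^1$ by taking independent copies of $\cos(2U\pi/K)$. These two distributions have the same moments of every order less than $K$, because averaging over $K$ equally spaced angles integrates trigonometric polynomials of such degrees exactly.

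Since $K$ is even, the coefficients of $\xi^0$ satisfy $|a_\theta|\le\cos(\pi/K)$. Together with (13) and $\pi^2/2>4$, this proves (b).

For $\xi^1$, let $\Theta_1=\{\theta:|a_\theta|=1\}$. Its size is binomial with success probability $2/K$, so it is at least $|\Theta|/K$ with probability tending to one. Let $\theta^+$ be obtained from $\theta$ by increasing its intercept by $1/L$. If $a_\theta=1$, put $S_\theta$ and $S_{\theta^+}^c$ in the list. If $a_\theta=-1$, put in their complements. The first inequality in (c) follows from (13), since $\psi(0)=1$ and $\psi(1)=-1$. Moreover,
$$\Gamma=\frac1{2|\Theta_1|}\sum_{\theta\in\Theta_1}a_\theta\,1_{S_\theta\setminus S_{\theta^+}}.$$
Each slab in this sum has measure $1/L$ under both $\mu$ and $\mu_0$. Given $\Theta_1$, the signs are independent and symmetric. Hence $(\mu+\mu_0)\Gamma^2$ has conditional expectation $1/(2L|\Theta_1|)$. When $|\Theta_1|\ge|\Theta|/K$, this is at most $CK^{d+1}/L^{d+1}$. Markov's inequality completes (c).

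For (d), change the distribution of one coefficient at a time, and condition on all the others. Let $\nu$ be the law $(1+\xi_a)\mu$ with the selected coefficient set to zero. Restoring that coefficient gives the law $(1+a_\theta\chi)\nu$, where
$$\nu\chi=0,\qquad\nu\chi^2\le2\zeta^2L\|\psi'\|_2^2=1/n.$$
Expand the $n$-fold product density in powers of $a_\theta$. The terms are orthogonal in $L^2(\nu^n)$, and those of order less than $K$ agree after averaging. The squared $L^2$ distance between the two mixtures is therefore at most
$$4\sum_{j\ge K}\binom njn^{-j}\le\frac8{K!}.$$
Summing over the coefficients bounds the total variation distance by $|\Theta|\sqrt{8/K!}\to0$. □

### 4.2. Embedding the perturbations in regression problems

In each case of Theorem 3 we construct laws $P_\xi$ on $\mathcal V$. They are the images of $(1+\xi)\mu$ under a Markov kernel that does not depend on $\xi$, so Lemma 4(d) carries over to them. All bands in this subsection have $q=1$.

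**Lemma 5.** *In both cases of Theorem 3, one can choose $\rho_0$, such a kernel, and $f\in\mathcal F$ so that the following holds for large $n$. Every $P_{\xi^0}$ belongs to $\mathcal H_{f,1}$. On the event in Lemma 4(c), there is an average $\varphi$ of functions $1_{\underline B_{g,1}}-p$, $g\in\mathcal F$, with*
$$P_{\xi^1}\varphi\ge\frac{c\zeta}{K^2},\qquad P_{\xi^1}\varphi^2\le\frac{K^{d+2}}{L^{d+1}}+\zeta. \tag{14}$$

**Proof.** *Case (i).* Take $\rho_0=1/10$, $f=0$ and $w=\zeta(1-4K^{-2})$. The covariate is $x=(s,z)$. The law $P_\xi$ has three components:

- $y=1$ and $x\sim(1+\xi)\mu$, with weight $(1-w)/2$;
- $y=-1$ and $x\sim\mu$, with weight $(1-w)/2$;
- $y=4$ and $x\sim\mu$, with weight $w$.

At each $x$, an open band contains at most one of the three responses. Containing $1$ or $4$ requires $g(x)>0$, and containing $-1$ requires $g(x)<0$. The third component has smaller density than the first. By Lemma 4(a,b), every affine $g$ therefore satisfies
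$$P_{\xi^0}(\underline B_{g,1})\le\frac{1-w}2\Big(1+\int_{\{g>0\}}\xi^0\,d\mu\Big)\le\frac{1-w^2}2.$$
The closed band around $f$ has mass $1-w$, so $P_{\xi^0}\in\mathcal H_{f,1}$.

For each $D_j$, take the function $g=\pm(z-\ell_\theta(s))$ that is positive in its interior. Its open band has mass $\frac{1-w}2(1+\int_{D_j}\xi^1d\mu)\ge\frac12+\zeta/K^2$. The resulting average $\varphi$ equals $\Gamma$, $-\Gamma$ and $-1/2$ almost everywhere on the three components, respectively. This proves (14).

*Case (ii): construction.* The covariate is now $s\in\mathbb R^{d-1}$, with first coordinate $s_1$ and first unit vector $e_1$. Consider four families of affine functions:
$$g^\pm_\theta=\ell_\theta\pm1,\qquad g'_t=3+16s_1+t(1+s_1),\qquad g''_t=-3+24s_1+t(1+s_1).$$
We will arrange that, for small $\theta=(u,t)$, their four bands divide almost all the mass into nearly equal parts.

Put $I=[2,3]\times[0,1]^{d-2}$ and $I_0=\{-1\}\times[0,1]^{d-2}$. Choose $\rho\in(0,1/10)$ so small that $|\ell_\theta|\le2\rho$ on $I$ implies $|\theta|\le1/10$. Choose $\rho_0\le1/10$ so that $|\theta|\le\rho_0$ implies $|\ell_\theta|<\rho$ on $I\cup I_0$. Let $\tau>0$ be a small constant, to be fixed below, and put $w=\tau\zeta(1-4K^{-2})$.

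The law $P_\xi$ has four *light* components, each of weight $\tau$. The first is $(s,y)\sim(1+\xi)\mu$. The other three are the laws of
$$(0,2+z),\qquad(0,-2+z),\qquad(e_1,20+2z),$$
with $z$ uniform on $[-\frac12,\frac12]$.

There are also four *heavy* components, one for each family. In each of them, $s$ is uniform on $I$ or on $I_0$ with probability $1/2$ each.

- The components for $g^\pm$ have weight $\frac14-\tau-w$ each. Independently of $s$, the response is $\pm\rho$ with probability $1/3$ and $\pm(2-\rho)$ with probability $2/3$.
- The component for $g'$ has weight $\frac14-\tau$. Its response equals $g'_0(s)$ on $I$ and is uniform on $(g'_0(s)-1,g'_0(s)+1)$ on $I_0$. The component for $g''$ is defined in the same way.

The remaining mass $2w$ is placed at $(0,100)$.

Direct calculation shows that, for $|\theta|\le1/10$, the open band around $g^\pm_\theta$ has light mass
$$\tau\Big(1\pm\int_{S_\theta}\xi\,d\mu\Big). \tag{15}$$
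For example, the band around $g^+_\theta$ contains the fraction $\frac12-t+\int_{S_\theta}\xi\,d\mu$ of the first light component and the fraction $\frac12+t$ of the second. Similarly, the bands around $g'_t$ and $g''_t$ have light mass $\tau$ for $|t|\le1/3$. In particular, the closed band around $f=g'_0$ has mass $1/4$.

*Case (ii): control of all bands.* Suppose that $P_{\xi^0}(\underline B_{g,1})>1/4$ for an affine $g$. For each $s\in I\cup I_0$, add up the four heavy conditional probabilities of the interval $(g(s)-1,g(s)+1)$. The sum is at most $1$. On $I$ it is at most $2/3$, unless $g(s)$ lies in one of the four disjoint closed intervals given by
$$|g(s)\mp1|\le\rho,\qquad|g(s)-g'_0(s)|\le1,\qquad|g(s)-g''_0(s)|\le1.$$
The other components have total mass $O(\tau)$. Hence one of these inequalities holds on all but a fraction $O(\tau)$ of $I$.

For sufficiently small $\tau$, it follows that one of
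$$|g\mp1|\le2\rho,\qquad|g-g'_0|\le1.1,\qquad|g-g''_0|\le1.1 \tag{16}$$
holds on all of $I$. To see this, take a sequence of affine functions whose exceptional fractions tend to zero. The sequence is bounded. Each limit point lies in the union of the closed intervals almost everywhere, and hence everywhere. Since $I$ is connected, it satisfies the same one of the four inequalities throughout $I$.

In the first two cases of (16), $g=g^\pm_\theta$ with $|\theta|\le1/10$. The band has heavy mass at most $\frac14-\tau-w$ and misses $(0,100)$. By (15) and Lemma 4(b), its light mass is at most $\tau+w$. This is a contradiction.

In the third case, write $g=g'_t+e$, where $e$ is affine and does not depend on $s_1$. Let $\|e\|$ be its supremum norm on $I_0$. Extrapolating from $s_1=2,3$ to $s_1=-1$ gives $\|e\|\le7.7$. On $I_0$, the band therefore meets no heavy component other than its own, and it misses at least the conditional fraction $|e(s)|/8$ of that one. By equivalence of norms on affine functions, its heavy mass is at most $\frac14-\tau-c\|e\|$, with $c$ independent of small $\tau$.

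It follows that $\|e\|=O(\tau)$, and then $|t|<1/3$ by (16). The light mass is now exactly $\tau(1-e(0)/2)$, and the band misses $(0,100)$. Its total mass is at most $\frac14-(c-\tau)\|e\|\le\frac14$, again a contradiction. The fourth case is identical, with light mass $\tau(1+e(0)/2)$. Thus $P_{\xi^0}\in\mathcal H_{f,1}$.

*Case (ii): the function $\varphi$.* For each upper halfspace in the list, with parameter $\theta=(u,t)$, take the bands around $g^+_\theta$ and $g'_t$. For each lower halfspace, take those around $g^-_\theta$ and $g''_t$. Let $\varphi$ be the average of all their indicators, minus $1/4$.

Each of these bands contains its own heavy component and misses the other three. Therefore (15) gives $P_{\xi^1}\varphi\ge\frac32\tau\zeta/K^2$. The function $\varphi$ vanishes almost everywhere on the heavy components and on the second and third light components. It equals $\Gamma(s,y)/2$ on the first light component, $-\Gamma(0,z)/2$ on the fourth, and $-1/4$ at $(0,100)$. This proves (14). □

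### 4.3. Proof of Theorem 3

Take $L=b^{1/d}K^{d+7}$. Condition (11) implies $b\le n^{d/(2d+1)}$, so Lemmas 4 and 5 apply for large $n$. It also implies
$$\frac\zeta{K^{d+6}}\ge cK\Big(\delta+\frac bn\Big),\qquad\frac{L^d}{nK^{d+6}}\ge\frac{Kb}n. \tag{17}$$

Work on the event in Lemma 4(c), and let $P^*$ be the law of $\{V\}$ for $V\sim P_{\xi^1}$. Define $\varphi^*(\{v\})=\varphi(v)$, and put $\varphi^*(A)=-p$ for all other sets $A$. Then
$$\varphi^*(A)\le\varphi(v)+1\{v\notin A\}\qquad\text{for all }(v,A).$$
Consequently, $Q^*\varphi^*\le\delta$ for every $Q^*\in(\mathcal H_{f,1})^*_\delta$.

Write $h=h(P^*,Q^*)$. Since $|\varphi^*|\le1$, factoring the difference of the densities and applying the Cauchy–Schwarz inequality gives
$$P^*\varphi^*-Q^*\varphi^*\le2\sqrt2\,h\,(P_{\xi^1}\varphi^2)^{1/2}+2h^2.$$
By (17), $\delta=o(\zeta/K^2)$. Combining the last inequality with (14) and (17), we obtain for large $n$
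$$h^2\big(P^*,(\mathcal H_{f,1})^*_\delta\big)\ge\frac c{K^{d+6}}\min\Big\{\zeta,\frac{L^d}n\Big\}\ge\frac{b\sqrt{\log n}}n. \tag{18}$$

A region with resolution $(\delta,b/n)$ would contain $(f,1)$ with probability at least $1-\alpha$ under the mixture generated by $\xi^0$. By (18), it would do so with probability at most $\alpha+o(1)$ under the mixture generated by $\xi^1$. This contradicts Lemma 4(d).

Finally, (10) and (18) show that $\mathcal R_{b,\delta}$ contains $(f,1)$ with probability tending to zero under the second mixture. By Lemma 4(d), the same holds under the first. Hence its coverage probability tends to zero along some sequence of laws $P_{\xi^0}$. □

**Example 3.** For straight lines and $p=1/4$, take $\varepsilon=\delta=0$. Theorems 1 and 3 show that uniform validity of $\mathcal R_{b,0}$ requires $b$ of order $n^{2/5}$, and that this order suffices, up to logarithmic factors. For $p=1/2$ and responses with at most three values, the corresponding order is $n^{1/3}$. In particular, the cutoff $0.15$ used in the examples of [6] is not uniformly valid for $\mathcal R_{b,0}$. This conclusion concerns the likelihood region for the thinnest band, and does not apply to the larger set obtained by interval dominance.

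## 5. Conclusion

For classes with exponent $d$, the likelihood framework of Cattaneo and Wiencierz yields finite-sample confidence regions for the thinnest band under arbitrary coarsening. Their calibration depends only on the regression problem for precise data. Sampling error can be allowed for by lowering the cutoff, by raising the admitted error probability, or by a combination of the two along the boundary (1). In the cases of Theorem 3, no other method improves on this boundary by more than logarithmic factors.

These are worst-case results. We have not optimized the constants, and a less conservative calibration may be possible for particular distributions. For the median in linear regression with $k$ covariates and an unrestricted response, we have not determined the exact exponent. When $\varepsilon=\delta=0$, the required $b$ lies between $n^{k/(2k+1)}$ and $n^{(k+1)/(2k+3)}$, up to logarithmic factors.
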